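# Counting Suffices: A Short Proof of Exact Identification in Directed Graph Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed graph can be summarized by factorizing its adjacency matrix as $URU^\top$, where $U$ assigns vertices to compressed nodes and $R$ records the relations between them. The main theorem of Xu, Niu, Hyvärinen and Sugiyama (2019) says that, for a graph with an exact Directions Influence Preserving Structure (D-IPS), the non-negative optimal factor $U$ is unique and identifies the compressed nodes. Their argument uses blockwise singular value bounds and the Perron–Frobenius theorem. We give a two-paragraph proof based on the pigeonhole principle. It replaces their spectral assumption by a weaker condition, minimality of the summarization, which is also necessary whenever there are fewer compressed nodes than vertices. We also show that the statement fails for arbitrary edge weights, and give conditions under which a weighted version holds.

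## 1 Introduction

A summary of a directed graph merges vertices that influence the rest of the graph in the same way. Unlike communities, the resulting groups need not contain any edges. When a summary is learned by continuous optimization, a basic question is whether the optimum recovers the groups in the absence of noise.

Xu et al. (2019, Theorem 1) answer this question for their factorization model. They split each column of $U$ along the compressed nodes, eliminate $R$, and bound the objective by the leading singular values of the blocks. They then apply the Perron–Frobenius theorem to the equality case, by way of a separate theorem for two compressed nodes. We know of no other proof of their result.

Related questions have been studied in other settings. Vertices with the same in- and out-neighbours are called structurally equivalent (Lorrain and White, 1971). For role extraction, Marchand et al. (2020) use the compound matrix $[A\;\,A^\top]$, define minimal role matrices, and recover the roles as clusters of parallel rows in a factor of a similarity matrix. Our minimality condition is essentially theirs.

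In orthogonal non-negative matrix factorization (Ding et al., 2006), it is standard that the orthogonal factor has disjoint supports, and that an exact factorization is therefore unique when its basis vectors are non-parallel (see Gillis, 2020, Chapter 4). Paul and Chen (2016) prove uniqueness of the symmetric tri-factorization under a full-rank assumption, and Dache et al. (2026) discuss its noiseless recovery through separability.

Our counting step is this standard argument, written out in full. What simplifies the theorem is the observation that an exact D-IPS makes the optimal loss zero. No estimate of the objective is then needed, and counting applies directly to $[A\;\,A^\top]$. The proof uses no singular vectors, rank conditions or external theorems.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples that mark their limits, and Section 5 concludes. The theorems are proved in Appendix A.

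## 2 Preliminaries and Problem Formulation

### 2.1 Notations and Definitions

We consider a directed graph on $\{1,\dots,n\}$ with at least one edge, no self-loops and no pair of opposite edges. As in Section 2.1 of Xu et al., its adjacency matrix has $A_{ij}=1$ if $i\to j$ is an edge and $A_{ij}=0$ otherwise. Weights are treated in Section 3.2. Inequalities such as $U\ge0$ are entrywise, and $\|\cdot\|$ is the Frobenius norm.

Disjoint non-empty vertex sets $C_1,\dots,C_k$, called *compressed nodes*, form an *exact D-IPS* if

$$A_{ij}=B_{IJ}\qquad\text{for all } i\in C_I,\ j\in C_J,$$

for some $B\in\{0,1\}^{k\times k}$ with $B_{IJ}B_{JI}=0$ for all $I,J$. This is the condition of zero sign loss in Section 2.2 of Xu et al., where a missing edge never matches a directed relation. Isolated vertices may be left outside the compressed nodes. We write $A_{IJ}$ for the $C_I\times C_J$ block of $A$.

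The *profile* $p_i$ of vertex $i$ is row $i$ of the $n\times 2n$ matrix $[A\;\,A^\top]$. It lists the out- and in-neighbours of $i$. The sets $C_I$ form an exact D-IPS precisely when the profile is constant on each of them and zero outside their union.

We call the D-IPS *minimal* if its $k$ profiles are distinct and non-zero. Equivalently, the graph has no exact D-IPS with fewer compressed nodes.

### 2.2 The Factorization Objective

The relaxed summarization problem, Eq. (5) of Xu et al., is

$$\min_{U\in\mathbb R^{n\times k},\,R\in\mathbb R^{k\times k}}\|A-URU^\top\|^2\quad\text{s.t.}\quad U^\top U=I_k,\quad R_{IJ}R_{JI}=0\ \ \forall I,J. \tag{1}$$

A *non-negative solution* is a global minimizer of (1) that has $U\ge0$. Permuting the columns of $U$ or changing their signs, with the matching change in $R$, preserves both the loss and the constraints. Uniqueness therefore means uniqueness of the non-negative solution up to column order.

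The intended solution is

$$(U_*)_{iI}=\frac{\mathbb 1[i\in C_I]}{\sqrt{|C_I|}},\qquad (R_*)_{IJ}=B_{IJ}\sqrt{|C_I||C_J|}. \tag{2}$$

For $I\ne J$, the submatrix between $C_I$ and $C_J$ is $A_{IJ}+A_{JI}^\top$, in which at most one term is non-zero. Let $\sigma_{IJ}$ be its leading singular value. The assumption of Xu et al. is the following.

**(H)** The values $\sigma_{IJ}$, $I<J$, are distinct, and each has multiplicity one: its left and right singular spaces are one-dimensional.

## 3 Theoretical Analysis

### 3.1 Identifiability Analysis

**Theorem 1** (exact D-IPS identification). *Let $A$ have an exact D-IPS with compressed nodes $C_1,\dots,C_k$. Assume (H), or more generally that the D-IPS is minimal. Then, up to column order, $(U_*,R_*)$ is the unique non-negative solution of (1). In particular, the positive entries of the columns of $U$ identify the compressed nodes.*

The idea is that a non-negative solution writes each profile as a multiple of one of $k$ fixed vectors. There are $k$ non-parallel profiles, so this can be done in only one way. The full proof is in Appendix A. The next lemma serves only to check that (H) is a special case of minimality.

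**Lemma 1.** *An exact D-IPS is minimal if every two compressed nodes are joined by edges. It is also minimal if (H) holds.*

*Proof.* Since $A\neq0$, we have $k\ge2$. If $p_i=p_j$, then $A_{ij}=A_{jj}=0$ and $A_{ji}=A_{ii}=0$. Joined nodes therefore have distinct non-zero profiles. This proves the first claim, and also the second when $k=2$.

Now assume (H) and $k\ge3$. A node with zero profile would give two pairs with $\sigma=0$, contradicting (H). If $C_I$ and $C_J$ share a profile, the submatrix between them is zero, and multiplicity one forces $|C_I|=|C_J|=1$. Then $\sigma_{IK}=\sigma_{JK}$ for any third node $C_K$, again contradicting (H). ∎

**Theorem 2** (necessity of minimality). *If $k<n$ and an exact D-IPS is not minimal, then (1) has a non-negative solution that does not identify its compressed nodes.*

Thus, for $k<n$, no assumption weaker than minimality can give the conclusion of Theorem 1. The case $k=n$ is trivial, since a non-negative orthogonal matrix is a permutation matrix.

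**Corollary 1** (skew-symmetric identification). *Under the assumptions of Theorem 1, let $T=A-A^\top$. Consider minimizing $\|T-USU^\top\|^2$ subject to $U^\top U=I_k$ and $S^\top=-S$. Up to column order, the only minimizer with $U\ge0$ is $(U_*,R_*-R_*^\top)$.*

*Proof.* This pair has zero loss, so every minimizer satisfies $T=USU^\top$. If $U\ge0$, its columns have disjoint supports, so each entry of $USU^\top$ has at most one non-zero term. Taking entrywise positive parts gives $A=T_+=US_+U^\top$. The pair $(U,S_+)$ is feasible for (1), and Theorem 1 applies. ∎

### 3.2 Analysis of Weighted Graphs

Now let $A\ge0$ be weighted, possibly with missing edges inside its non-zero blocks. We assume only that the diagonal blocks vanish, that at most one of $A_{IJ}$ and $A_{JI}$ is non-zero, and that unassigned vertices are isolated.

In this generality (H) does not imply identification, as Example 3 shows. The equality case in the argument of Xu et al. needs a single vector on $C_I$ to be a leading singular vector of every non-zero block that meets $C_I$. This is automatic for all-ones blocks but not for general ones. Condition (3) below makes such sharing explicit.

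**Theorem 3** (weighted identification). *Let $U_*\ge0$ be any matrix with unit columns whose supports are $C_1,\dots,C_k$. Put $R_*=U_*^\top AU_*$ and $\Delta=A-U_*R_*U_*^\top$, and suppose that*

$$AU_*=U_*R_*,\qquad A^\top U_*=U_*R_*^\top. \tag{3}$$

*Assume one of the following:*

*(a) $\Delta=0$, and the rows of $[R_*\;\,R_*^\top]$ are non-zero and pairwise non-parallel;*

*(b) $\lambda_{\max}(\Delta\Delta^\top+\Delta^\top\Delta)<\lambda_{\min}(R_*R_*^\top+R_*^\top R_*)$.*

*Then, up to column order, $(U_*,R_*)$ is the unique non-negative solution of (1).*

The condition $\Delta=0$ covers block-constant weights and, more generally, weights $A_{ij}=\theta_iB_{IJ}\theta_j$ with $\theta>0$ and $B\ge0$.

For $k=2$, suppose the non-zero block has a simple leading singular value with positive singular vectors. These vectors satisfy (3), and (b) says only that the second singular value is smaller than the first. By the Perron–Frobenius theorem, this covers two compressed nodes with arbitrary positive weights.

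## 4 Examples and Results

We give three examples showing that natural strengthenings of Theorem 1 are false.

**Example 1** (imposing (H) only on non-zero blocks). Take the edges $1\to2$, $1\to3$, $1\to4$ and the compressed nodes $\{1\},\{2\},\{3,4\}$. The non-zero blocks have simple leading singular values $1$ and $\sqrt2$. However, $\{1\},\{2,3\},\{4\}$ is another exact D-IPS, and it gives another non-negative solution. If (H) is read as ignoring zero blocks, minimality must be assumed separately.

**Example 2** (solutions with negative entries). Take nodes with $|C_I|=I$ for $I=1,\dots,4$, and relations $C_1\to C_3$, $C_2\to C_3$, $C_2\to C_4$. This D-IPS is minimal. For any block-diagonal $Q$ with two orthogonal $2\times2$ blocks, $(U_*Q,\,Q^\top R_*Q)$ is feasible and has zero loss. A minimal D-IPS can thus have a continuum of solutions, of which only one is non-negative up to column order.

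**Example 3** (arbitrary weights or incomplete blocks). Expanding the square gives, whenever $U^\top U=I_k$,

$$\|A-URU^\top\|^2=\|A\|^2-\|U^\top AU\|^2+\|R-U^\top AU\|^2. \tag{4}$$

Let

$$A=\begin{pmatrix}0&0&4&1\\0&0&1&5\\0&0&0&5\\0&0&0&0\end{pmatrix},\qquad C_1=\{1,2\},\quad C_2=\{3\},\quad C_3=\{4\}.$$

The three blocks above the diagonal are entrywise positive. Their leading singular values $\sqrt{17},\sqrt{26},5$ are simple and distinct, so (H) holds.

If $U\ge0$ identifies these nodes, its first column is $(\alpha,\beta,0,0)^\top$ with $\alpha^2+\beta^2=1$. Since $18\alpha\beta\le15\alpha^2+6\beta^2$,

$$\|U^\top AU\|^2\le(4\alpha+\beta)^2+(\alpha+5\beta)^2+25\le57.$$

By (4), the loss is at least $\|A\|^2-57$.

Instead, let $U$ consist of the normalized indicators of $\{1\},\{2,3\},\{4\}$, and let $R$ be the strictly upper triangular part of $U^\top AU$. The loss is then

$$\|A\|^2-\|R\|^2=\|A\|^2-(8+1+50)=\|A\|^2-59.$$

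No identifying factor is optimal, even if $U\ge0$ is imposed as a constraint.

For an unweighted version, replace the entries $0,1,4,5$ by the $5\times5$ matrices $0,\ I_5,\ \mathbf 1\mathbf 1^\top-I_5,\ \mathbf 1\mathbf 1^\top$. Each has row sums, column sums and spectral norm equal to the entry it replaces. The three blocks become connected bipartite graphs with the same simple leading singular values. Both loss estimates are unchanged, with $\alpha,\beta$ now the norms of the two halves of the first column on $C_1$. Complete blocks therefore cannot be replaced by merely connected ones.

## 5 Conclusion and Future Work

Exact D-IPS identification follows from two facts: the optimal loss is zero, and orthogonal non-negative vectors have disjoint supports. For $k<n$ it holds precisely when the summarization is minimal. For weighted graphs we have given sufficient conditions and a counterexample. We do not characterize all identifiable weighted graphs, or the solutions of (1) with negative entries.

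## Appendix A: Proofs

### Proof of Theorem 1

The pair (2) is feasible and satisfies $U_*R_*U_*^\top=A$. It is therefore a non-negative solution, and every solution has $A=URU^\top$. Let $(U,R)$ be a solution with $U\ge0$. Then $[A\;\,A^\top]=UY$, where $Y=[RU^\top\;\,R^\top U^\top]$ has rows $y_1,\dots,y_k$. The columns of $U$ are non-negative and orthogonal, so each row of $U$ has at most one non-zero entry. Hence

$$p_i=U_{iJ}\,y_J\ \text{ if } U_{iJ}>0,\qquad p_i=0\ \text{ if row } i \text{ of } U \text{ is zero}. \tag{5}$$

By minimality (Lemma 1, if (H) is assumed), the $k$ compressed nodes have distinct non-zero $0/1$ profiles, so no two of these profiles are parallel. By (5), the supports of the columns of $U$ cover every compressed node, and no support meets two of them. There are $k$ supports and $k$ nodes, so after reordering, the support of column $I$ contains $C_I$. Then $y_I\neq0$, and (5) excludes isolated vertices from this support, which therefore equals $C_I$. Since $p_i$ is constant on $C_I$, so is $U_{iI}$. The columns have unit length, so $U=U_*$ and $R=U^\top AU=R_*$. ∎

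### Proof of Theorem 2

Since $k<n$, there is a vertex $v$ such that $\{v\}$ is not a compressed node. Since the D-IPS is not minimal, we can delete a node with zero profile or merge two nodes with the same profile. This leaves an exact D-IPS with $k-1$ nodes, in which $v$ is either unassigned or belongs to a node with at least two vertices.

Split off $\{v\}$ as a new node. Profiles remain constant on each node and zero elsewhere, so we again have an exact D-IPS with $k$ nodes. It differs from the original because it contains $\{v\}$. Its pair (2) is non-negative and has zero loss. ∎

### Proof of Theorem 3

The assumptions on the blocks make $(U_*,R_*)$ feasible.

**(a)** The optimal loss is zero, so (5) holds for every non-negative solution. Also $[A\;\,A^\top]=U_*Y_*$, where

$$Y_*=[R_*\;\,R_*^\top]\,\operatorname{diag}(U_*^\top,U_*^\top).$$

The last factor has orthonormal rows. The rows $y_I^*$ of $Y_*$ are therefore non-zero and pairwise non-parallel, and $p_i=(U_*)_{iI}\,y_I^*$ for $i\in C_I$.

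Profiles from different compressed nodes are thus non-zero and non-parallel. This is all that the proof of Theorem 1 used to show that, after reordering, column $I$ of $U$ has support $C_I$. On that set, $U_{iI}y_I=(U_*)_{iI}y_I^*$. The $I$-th columns of $U$ and $U_*$ are then parallel non-negative unit vectors, so they are equal. Hence $U=U_*$ and $R=U^\top AU=R_*$.

**(b)** We use Ky Fan's maximum principle (Fan, 1949). If $\Gamma$ is symmetric and $U^\top U=I_k$, then $\operatorname{tr}(U^\top\Gamma U)$ is at most the sum of the $k$ largest eigenvalues of $\Gamma$. If these are strictly larger than the remaining eigenvalues, equality holds only when the columns of $U$ span the corresponding invariant subspace.

By (3), $\Delta U_*=\Delta^\top U_*=0$. Therefore

$$\Gamma:=AA^\top+A^\top A=U_*(R_*R_*^\top+R_*^\top R_*)U_*^\top+(\Delta\Delta^\top+\Delta^\top\Delta).$$

The two terms act on the range of $U_*$ and on its orthogonal complement, respectively. By (b), the $k$ largest eigenvalues of $\Gamma$ come from the first term and are strictly larger than the rest. Their sum is $2\|R_*\|^2$. For every feasible $U$,

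$$2\|U^\top AU\|^2\le\|U^\top A\|^2+\|AU\|^2=\operatorname{tr}(U^\top\Gamma U)\le2\|R_*\|^2.$$

By (4), $(U_*,R_*)$ is optimal, and every solution satisfies $UU^\top=U_*U_*^\top$ and $R=U^\top AU$.

If $U\ge0$, then $(UU^\top)_{ij}>0$ exactly when $i$ and $j$ lie in the support of the same column. Moreover, $(UU^\top)_{ii}$ is the square of the only possible non-zero entry in row $i$. So $UU^\top$ determines $U$ up to column order, and $(U,R)=(U_*,R_*)$ after reordering. ∎
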